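# Truncated Rank-Based Tests When Detection Limits Are Unknown and Differ Between Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero in microbiome data may mean only that a taxon was not detected, and detection limits often differ between groups. We ask how large this difference can be before the truncated Wilcoxon test of Wang, Chen and Li loses its level. Consider groups of comparable size and total size $N$, with prevalences bounded away from 0 and 1 and no ties among non-zero values. The standard Wilcoxon test keeps its asymptotic level if and only if the limits create a prevalence gap of $o(N^{-1/2})$. The truncated test tolerates exactly $o(N^{-1/4})$. Using the smaller sample prevalence in place of the larger gives a test that tolerates every gap, loses no Pitman efficiency when the limits agree, and extends to $K$ groups. Under arbitrary dropout and measurement error, we find the smallest rate of ranking errors that can explain away an observed difference. For stochastically ordered distributions it equals the effect estimated by the new statistic. The resulting one-sided sensitivity test is asymptotically optimal among all tests against ordered alternatives. It is maximin when the allowed error rate is $O(N^{-1/2})$, and most powerful under a strict ordering condition when that rate is of larger order. Finally, under Poisson sampling of zero-Beta$(a,b)$ abundances with $a<1/2$, $b\ge2$ and a fixed ratio of unequal depths, the truncated tests need at most the square root of the order of depth that the standard test needs.

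**Keywords:** Detection limit; Differential abundance analysis; Sensitivity analysis; Sequencing depth; Truncation.

## 1. Introduction

Microbiome studies compare the relative abundance of each taxon across groups of subjects, and many of the recorded abundances are zero. Some zeros are true absences, while others belong to taxa that were present but not detected. Sequencing depth and laboratory protocol often differ between cases and controls. A taxon can then look more prevalent in one group only because it was easier to detect there.

The two-part test of Lachenbruch (2002) treats zeros and non-zero values separately. Follmann, Fay and Proschan (2009) and Hallstrom (2010) instead discard the zeros that the groups have in common and rank what remains. Wang, Chen and Li (2021) developed this truncation for unequal sample sizes and for $K$ groups, and Wei et al. (2025) studied its Pitman efficiency further. These works compare identically distributed readings under the null hypothesis, and their argument for truncation is power. Wang, Chen and Li also simulate a loss of depth, but they apply it to every group and examine power only.

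Existing remedies for unequal detection use more information. With known limits, one can apply the test of Gehan (1965) or censor all data at the highest limit (Helsel, 2012). With read counts, one can subsample to a common depth (see McMurdie and Holmes, 2014; Brill, Amir and Heller, 2022). Neither applies directly when only relative abundances are reported and the limits are unknown.

In this paper, we ask how much of a difference between groups can be produced by detection alone, and how well truncation protects against it. Truncation turns out to cancel the effect of unequal limits to first order, and changing a maximum to a minimum cancels it completely (Theorem 2). The reason is an exact description of the observed distributions that a given rate of ranking errors can produce (Theorem 1). This description leads to a sensitivity test (Theorem 3) and to its optimality among all tests, whatever the shape of the abundance distribution (Theorem 4). We then treat $K$ groups (Theorem 5) and Poisson read sampling (Theorem 6).

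Several ingredients are known. The new effect is a centered partial area under the ROC curve (Dodd and Pepe, 2003), and its limiting score is of the type used by Rosenbaum and Silber (2008). The variance estimate follows Brunner and Munzel (2000). Testing against a shrinking neighborhood of the null follows Rieder (1978), and the power bounds use the usual tilting argument (van der Vaart, 1998, Chapter 25). To our knowledge, the robustness of truncation and the exact error bound have not been noticed before.

## 2. A truncated Wilcoxon rank-sum test for data with unequal detection limits

### 2.1. Three levels of truncation

Group $i=1,2$ provides $N_i$ independent readings distributed as $x_i\ge0$, with law $P_i$. Let $N=N_1+N_2$ and $n=N_1N_2/N$. The laws may depend on $N$. Except in Section 5, they have no atoms in $(0,\infty)$. Write
$$\theta_i=P(x_i>0),\qquad m=\min_i\theta_i,\qquad M=\max_i\theta_i,\qquad \delta=\theta_2-\theta_1,$$
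and let $G_i(t)=P(x_i>t)+\frac12P(x_i=t)$ for $t>0$. The sample prevalences are $p_1,p_2$, with average $\bar p$. Define
$$\tau(t)=\tfrac12E[\operatorname{sign}(x_2-x_1);\,x_1x_2>0]+\tfrac12t\delta ,$$
and let $\hat\tau(t)$ be the same quantity computed from the empirical laws.

The centered Wilcoxon statistic is $N_1N_2\hat\tau(1)$. The statistic of Wang, Chen and Li keeps the largest fraction $p_{\max}$ of each sample, and counting pairs shows that it equals $N_1N_2\hat\tau(p_{\max})+O(N)$. With the leading terms of the null variances, the two tests use
$$T_W=\frac{n\,\hat\tau(1)^2}{w(\bar p)},\qquad T_{tW}=\frac{n\{\hat\tau(p_{\max})+O(N^{-1})\}^2}{v(\bar p)},$$
where $w(t)=t(1-t+t^2/3)/4$ and $v(t)=t^3/3-t^4/4$.

We study the third choice,
$$\hat\tau=\hat\tau(p_{\min}),\qquad \tau=\tau(m).$$
The three population effects are related by
$$\tau(1)=\tau+\tfrac12(1-m)\delta,\qquad \tau(M)=\tau+\tfrac12\delta|\delta|. \tag{1}$$
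To standardize $\hat\tau$, put
$$\varphi_1(x)=\{G_2(x)-m\}1\{x>0\},\qquad \varphi_2(x)=\{m-G_1(x)\}1\{x>0\},$$
and $\sigma^2=\sum_i\operatorname{Var}\{\varphi_i(x_i)\}/N_i$. Let $\hat\sigma^2$ be $\sigma^2$ computed from the empirical laws. The new statistic is
$$T_{mW}=\hat\tau^2/\hat\sigma^2 .$$

### 2.2. Detection errors and the differences they can explain

A subject in group $i$ has a true abundance $A_i\ge0$, whose law $F_i$ has no positive atoms. We assume that $x_i=0$ whenever $A_i=0$. The joint law of $(A_i,x_i)$ is otherwise arbitrary and may differ between groups. With a prime denoting an independent subject from the same group, define the *error rate*
$$\varepsilon_1=P(A_1>A_1',\ x_1=0<x_1')+P(A_1>A_2,\ 0<x_1<x_2),$$
and define $\varepsilon_2$ by exchanging the groups.

The first term counts a zero that hides more than a detected value in its own group. The second counts two detected values reported in the wrong order, and it vanishes when non-zero readings are exact. Zeros in one group are never compared with readings in the other, so a difference between the limits is not counted as an error. Three examples with exact non-zero readings show the scale.

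- **(a) Sharp limits.** If $x_i=A_i1\{A_i>\ell_i\}$, then $\varepsilon_1=\varepsilon_2=0$ for all $\ell_1,\ell_2$.
- **(b) Subject-specific limits.** If the limit $\Lambda_i$ is random and independent of $A_i$, then $\varepsilon_i=\frac12E\{F_i(\Lambda_i)-F_i(\Lambda_i')\}_+^2=\frac12\operatorname{Var}\{F_i(\Lambda_i)\}$. Only the spread within a group matters.
- **(c) Dropout of small values.** Suppose the lowest detectable values, of total probability $\eta$, are set to zero with probability $r$. Then $\varepsilon_i=r(1-r)\eta^2/2$. The choice $r=1/2$, $\eta=0.05$ resembles the depth experiment of Wang, Chen and Li and gives $\varepsilon_i\approx0.0003$.

The following quantities depend only on the observed laws:
$$L_1=E[\{G_2(x_1)-G_1(x_1)\}_+;\,x_1>0],\qquad L_2=E[\{G_1(x_2)-G_2(x_2)\}_+;\,x_2>0].$$

**Theorem 1.** *We have $\tau=L_1-L_2$, and the following statements hold.*

1. *If $F_1=F_2$, then $L_1\le\varepsilon_1$ and $L_2\le\varepsilon_2$. In particular, $-\varepsilon_2\le\tau\le\varepsilon_1$.*
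2. *Every pair $(P_1,P_2)$ arises from a model with $F_1=F_2$, $\varepsilon_1=L_1$ and $\varepsilon_2=L_2$.*
3. *If $P_1\le P_2$ as measures on $(0,\infty)$, the model in part 2 can be chosen with exact non-zero readings.*

Call a pair *ordered* if $L_2=0$. This holds whenever $x_2$ is stochastically larger than $x_1$. For an ordered pair, $\tau$ is exactly the smallest error rate $\varepsilon_1$ under which the true abundances could have the same distribution.

### 2.3. Type I errors of the three tests

Our general condition is that, for some constant $c>0$,
$$N_i\ge cN,\qquad m\le1-c,\qquad Nm^3/M^2\to\infty. \tag{C}$$
It allows rare taxa. When the prevalences are of the same order, its last part says only that the expected number of non-zero readings diverges.

Write the $j$th reading of group $i$ as $Q_i(U_{ij})$, where $Q_i(u)=\inf\{t\ge0:P(x_i>t)\le u\}$ and the $U_{ij}$ are independent and uniform on $(0,1)$. Set
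$$Z_i(t)=N_i^{-1}\sum_j\{(t-U_{ij})_+-t^2/2\},$$
which has mean zero and variance $v(t)/N_i$.

**Lemma 1.** *Under (C), $\sigma^2\ge c'm^3/N$ for a constant $c'>0$. Moreover, $\hat\sigma/\sigma\to1$ in probability and $(\hat\tau-\tau)/\hat\sigma\to N(0,1)$ in distribution. If also $L_1+L_2=O\{(m^3/N)^{1/2}\}$, then*
$$\hat\tau-\tau=Z_2(m)-Z_1(m)+o_P\{(m^3/N)^{1/2}\},\qquad \sigma^2\sim v(m)/n. \tag{2}$$

Fix $\alpha\in(0,1)$ and refer each statistic to $\chi^2_1$. Let $z_\alpha$ be the upper normal quantile, $\beta(b)=P\{|N(b,1)|>z_{\alpha/2}\}$ and $\bar\theta=(\theta_1+\theta_2)/2$.

**Theorem 2.** *Suppose that $N_i\ge cN$ and $c\le\theta_i\le1-c$.*

1. *Let $F_1=F_2$ and $\varepsilon_1+\varepsilon_2=o(N^{-1/2})$. Up to $o(1)$, the rejection probabilities of $T_W$, $T_{tW}$ and $T_{mW}$ are, respectively,*
$$\beta\left(\frac{\sqrt n\,(1-m)\delta}{2\sqrt{w(\bar\theta)}}\right),\qquad \beta\left(\frac{\sqrt n\,\delta^2}{2\sqrt{v(\bar\theta)}}\right),\qquad \alpha .$$
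*Hence $T_W$ has asymptotic level $\alpha$ if and only if $\delta=o(N^{-1/2})$, and $T_{tW}$ has it if and only if $\delta=o(N^{-1/4})$. The test $T_{mW}$ has it for every $\delta$.*
2. *For any laws with $L_1+L_2=O(N^{-1/2})$ and $\delta=o(N^{-1/4})$, we have $T_{mW}-T_{tW}\to0$ in probability.*

Part 2 covers all alternatives in which $P_1$ and $P_2$ are at total variation distance $O(N^{-1/2})$. The new test therefore keeps the Pitman efficiency of $T_{tW}$ when the limits agree.

The score $(m-u)_+$ in (2) explains the result. It is continuous where the zeros begin, so moving the smallest readings across the limit has little effect. The Wilcoxon score has a jump of $(1-m)/2$ at that point.

One could instead estimate the limits by the smallest non-zero readings and censor both groups at the larger estimate. This is fragile. Take sharp limits with a fixed gap $\delta>0$, and let group 1 also detect each value between the limits with probability $N^{-3/4}$. Then $\varepsilon_1=O(N^{-3/4})$, so $T_{mW}$ remains valid. However, the number of stray detections diverges, and the censoring removes a vanishing fraction of the data. The Wilcoxon test on the censored data still rejects with probability tending to one.

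## 3. A sensitivity test and its asymptotic optimality

When errors are not negligible, choose a bound $\kappa=\kappa_N\ge0$ and consider
$$H(\kappa):\quad F_1=F_2,\qquad \max(\varepsilon_1,\varepsilon_2)\le\kappa .$$
By Theorem 1, the observed laws are compatible with $H(\kappa)$ if and only if $\max(L_1,L_2)\le\kappa$. Let $\psi_\kappa$ be the test that rejects when
$$\hat\tau>\kappa+z_\alpha\hat\sigma .$$

**Theorem 3.** *Along every sequence of models in $H(\kappa)$ satisfying (C), the rejection probability of $\psi_\kappa$ has limit superior at most $\alpha$. The same holds for the test that rejects when $|\hat\tau|>\kappa+z_{\alpha/2}\hat\sigma$.*

Thus $\hat\tau-z_\alpha\hat\sigma$ is a lower confidence bound for the error rate needed to explain away a finding.

For the next theorem, fix $0<c<1/2$ and assume $N_i\ge cN$. Call a sequence of tests *valid* if its size has limit superior at most $\alpha$ over the models in $H(\kappa)$ with prevalences in $[c/2,1-c/2]$. The tests need not be rank tests. By Theorem 3, $\psi_\kappa$ is valid.

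**Theorem 4.** *Consider ordered pairs with prevalences in $[c,1-c]$, and fix $h>0$.*

1. *If $\tau\le\kappa$, no valid test has limiting power above $\alpha$. If $\sqrt N(\tau-\kappa)\to\infty$, the power of $\psi_\kappa$ tends to one.*
2. *Suppose that $\sqrt N\kappa\to\infty$ and $(\tau-\kappa)/\sigma\to h$, and that the ordering is strict in the sense that*
$$P\{x_2>0,\ G_2(x_2)-G_1(x_2)\le C/\sqrt N\}\to0\quad\text{for every }C>0. \tag{3}$$
*Then no valid test has limiting power above $\Phi(h-z_\alpha)$, and $\psi_\kappa$ attains this power.*
3. *Suppose that $\kappa=O(N^{-1/2})$, which includes $\kappa=0$. Consider the infimum of the power over the pairs with $\tau\ge\kappa+h\sigma$. For every valid test its limit superior is at most $\Phi(h-z_\alpha)$, and for $\psi_\kappa$ it converges to this value.*

Condition (3) holds for fold changes. Let $A_1$ have any fixed law with a density on $(0,\infty)$, let $A_2$ be distributed as $\rho A_1$ with $\sqrt N(\rho-1)\to\infty$, and take arbitrary sharp limits. At a detected value $x_2=\rho A$,
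$$G_2(x_2)-G_1(x_2)\ge F_1(\rho A)-F_1(A).$$
The pair is therefore ordered, and (3) follows from Lebesgue's differentiation theorem. With error-free data, the best rank score depends on the abundance distribution. In the regime of part 2, one test is best for all of these distributions.

## 4. A truncated Kruskal-Wallis test for $K$-group comparison with unequal detection limits

Consider a fixed number $K$ of independent groups, with total size $N$. Relabel them so that $p_1\ge\cdots\ge p_K$, and put $N_{<i}=\sum_{j<i}N_j$ and $N_{\le i}=N_{<i}+N_i$. Let $\hat\tau_{ji}$ be the statistic $\hat\tau$ for groups $j$ and $i$, in that order. Define
$$Y_i=\sum_{j<i}\frac{N_j}{N_{<i}}\hat\tau_{ji},\qquad T_{mKW}=\sum_{i=2}^K\frac{N_iN_{<i}}{N_{\le i}}\,\frac{Y_i^2}{v(p_i)} .$$
These are the contrasts of Wang, Chen and Li, except that each is formed at its own level $p_i$. A poorly sequenced group therefore does not reduce the data used to compare the others.

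**Theorem 5.** *Suppose that $N_i\ge cN$, $\theta_{\max}\le1-c$ and $N\theta_{\min}^3/\theta_{\max}^2\to\infty$. Let $F_1=\cdots=F_K$, and let the two error rates of each pair $(j,i)$ be $o[\{\min(\theta_j,\theta_i)^3/N\}^{1/2}]$. Then $T_{mKW}\to\chi^2_{K-1}$ in distribution.*

*Let $T_{tKW}$ be the statistic of Wang, Chen and Li with its variances replaced by their leading terms. Under a fixed common law of the readings with prevalence in $(0,1)$, and under alternatives contiguous to it, $T_{mKW}-T_{tKW}\to0$ in probability.*

## 5. Required sequencing depth for zero-Beta distributions

Read sampling perturbs all abundances and creates ties, so it needs a separate analysis. Let the true abundances in both groups follow
$$(1-\pi)\delta_0+\pi\,\mathrm{Beta}(a,b),\qquad 0<\pi<1,\quad 0<a<1,\quad b\ge2,$$
where $\delta_0$ is the point mass at zero. Given $A_i$, let $d_ix_i$ be Poisson with mean $d_iA_i$. The depths are $d_1=d$ and $d_2=\rho d$, with $\rho>1$ fixed. Ties receive average ranks.

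**Theorem 6.** *Suppose that $N_i\ge cN$ and $d\to\infty$. Then $T_W$ has asymptotic level $\alpha$ if and only if $d\gg N^{1/(2a)}$. Both $T_{tW}$ and $T_{mW}$ have asymptotic level $\alpha$ if*
$$d\gg N^{1/(4a)}\ \ (a<\tfrac12),\qquad d/\log d\gg N^{1/2}\ \ (a=\tfrac12),\qquad d\gg N^{1/2}\ \ (a>\tfrac12).$$
*For $a<1/2$, the condition $d\gg N^{1/(4a)}$ is also necessary for both truncated tests to have that level.*

## 6. Numerical illustration

Table 1 considers identical true abundances, sharp limits and $\theta_2=0.5$. Its entries are normal approximations, not simulations. Each numerator is given its delta-method mean and variance, and each denominator its population value.

**Table 1.** Approximate Type I errors at $\alpha=0.05$.

| $\theta_1$ | Size of each group | $T_W$ | $T_{tW}$ | $T_{mW}$ |
|---|---|---|---|---|
| 0.45 | 500 | 0.13 | 0.07 | 0.05 |
| 0.45 | 2000 | 0.37 | 0.07 | 0.05 |
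| 0.35 | 500 | 0.84 | 0.31 | 0.05 |
| 0.35 | 2000 | 1.00 | 0.72 | 0.05 |

## 7. Discussion

Truncation was introduced to gain power, but it also protects against unequal detection. Using the smaller prevalence removes the remaining effect of unequal sharp limits. It also gives the statistic a direct meaning, as a lower bound on the rate of ranking errors needed to produce the observed difference.

The results have limitations. The guarantees are asymptotic, and we have not studied small samples or repeated measurements. By Theorem 1, the readings for one taxon cannot give an upper bound on the error rate, so $\kappa$ must come from outside knowledge or be varied. A real effect that only adds carriers below the other group's smallest values cannot be distinguished from a lower limit, and $T_{mW}$ does not detect it. Finally, when $\kappa=O(N^{-1/2})$ the optimality is maximin only, and other tests may do better against particular alternatives.

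# Supplementary Materials

Below, $C$ denotes a constant that may change from line to line.

## A. Basic properties

Let $g(x,y)=1\{y>x>0\}+\frac12 1\{y=x>0\}$ and $q(s,t)=\frac12s^2-\frac12(s-t)_+^2$. From the definition of $\tau$,
$$\tau=Eg(x_1,x_2)-q(\theta_1,\theta_2). \tag{4}$$
The same identity holds for the empirical laws. The gradient $\nabla q(s,t)=(s\wedge t,\ s-s\wedge t)$ is Lipschitz. Projecting $g$ on each argument and subtracting the corresponding component of $\nabla q$ times $1\{x_i>0\}$ gives exactly $\varphi_1$ and $\varphi_2$. Also $|\varphi_i|\le M$. These facts allow ties.

Now assume there are no positive atoms, and write $x_i=Q_i(U_i)$. For $t>0$, we have $x_i>t$ if and only if $U_i<G_i(t)$. Moreover, $x_i>0$ if and only if $U_i<\theta_i$, and then $G_i(x_i)=U_i$ almost surely.

In the rectangle $(0,\theta_1)\times(0,\theta_2)$, consider
$$D=\{(u,u'):Q_2(u')>Q_1(u)\},\qquad D_0=\{(u,u'):u'<u\}.$$
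Their areas are $Eg$ and $q(\theta_1,\theta_2)$. Their sections at $u$ are initial intervals of lengths $G_2(Q_1(u))$ and $u\wedge\theta_2$. Since $G_2\le\theta_2$, it follows that $|D\setminus D_0|=L_1$. By symmetry, $|D_0\setminus D|=L_2$. Thus (4) gives $\tau=L_1-L_2$.

For $u<\theta_1$, the difference between the two section lengths is $\varphi_1(Q_1(u))+(m-u)_+$. For $u\ge\theta_1$, this expression is zero. Using sections in both directions, we obtain
$$E|\varphi_1(x_1)+(m-U_1)_+|=E|\varphi_2(x_2)-(m-U_2)_+|=L_1+L_2. \tag{5}$$

## B. Proof of Theorem 1

*Part 1.* Let $P^+$ and $E^+$ denote probability and expectation restricted to $\{x_1>0\}$, without normalization. On this event define
$$R=G_2(x_1),\qquad W=P(A_2>A_1\mid A_1),\qquad B=P(A_1'>A_1,\ x_1'>0\mid A_1).$$
Because $F_1=F_2$,
$$W-B=P(A_1'>A_1,\ x_1'=0\mid A_1)\ge0 .$$
Hence $E^+(W-B)$ is the first term of $\varepsilon_1$. Next,
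$$(R-W)_+\le P(x_2>x_1,\ A_2\le A_1\mid A_1,x_1).$$
Ties $A_2=A_1>0$ have probability zero, so $E^+(R-W)_+$ is at most the second term of $\varepsilon_1$. Therefore $E^+(R-B)_+\le\varepsilon_1$.

Under $P^+$, both $B$ and $U=G_1(x_1)$ have Lebesgue measure on $(0,\theta_1)$ as their distribution. Since $R$ and $U$ are nonincreasing functions of $x_1$, one of the events $\{R>t\}$ and $\{U>t\}$ contains the other. As in the Fréchet bound,
$$P^+(B\le t<R)\ge\{P^+(R>t)-P^+(B>t)\}_+=P^+(U\le t<R).$$
Integrating over $t$ gives $E^+(R-B)_+\ge E^+(R-U)_+=L_1$. The bound for $L_2$ is symmetric.

*Part 2.* Take $A_i=1-U_i$ and $x_i=Q_i(U_i)$. Within each group the reading is nondecreasing in the abundance, so the first term of $\varepsilon_1$ vanishes. The second term is
$$P\{x_1>0,\ U_1<U_2<G_2(x_1)\}=L_1 .$$
In the same way, $\varepsilon_2=L_2$.

*Part 3.* Take $F_1=F_2=P_2$ and $x_2=A_2$. In group 1, report a positive abundance $t$ with probability $(dP_1/dP_2)(t)$, and otherwise report zero. Then $\varepsilon_2=0=L_2$. In the notation of part 1, $W=R$ and $B=U$, so $\varepsilon_1=E^+(R-U)=L_1$. ∎

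## C. Proof of Lemma 1

*Linearization.* Apply the Hoeffding decomposition to the empirical mean of $g$. Its degenerate part has variance at most $Eg^2/(N_1N_2)\le CM^2/N^2$. The Taylor remainder of $q(p_1,p_2)$ is at most $C\sum_i(p_i-\theta_i)^2$, which has mean at most $CM/N$. Hence
$$\hat\tau-\tau=\sum_{i}\frac1{N_i}\sum_j\{\varphi_i(x_i(j))-E\varphi_i\}+O_P(M/N), \tag{6}$$
where $x_i(j)$ is the $j$th reading of group $i$.

*Lower bound for the variance.* Let $V=\operatorname{Var}\varphi_1+\operatorname{Var}\varphi_2$, so that $\sigma^2\asymp V/N$. By symmetry, assume $\theta_1=m$. Let $\nu$ be the distribution of $G_2(x_1)$ under $P^+$. It has mass $m$. Put $I=[m-cm/2,\ m+cm/2]$.

Suppose $\nu(I)\le m/2$. Then $E\varphi_1^2\ge c^2m^3/8$. Since $\varphi_1$ vanishes outside an event of probability $m$, the Cauchy-Schwarz inequality gives
$$\operatorname{Var}\varphi_1\ge(1-m)E\varphi_1^2\ge c^3m^3/8 .$$
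Suppose instead that $\nu(I)>m/2$. We have $\varphi_2(x_2)=\nu((U_2,1])$, and so
$$\operatorname{Var}\varphi_2=\iint(u\wedge u')(1-u\vee u')\,d\nu(u)\,d\nu(u')\ge\frac{m^2}4\cdot\frac m2\cdot\frac c2 .$$
In both cases $V$ is at least a constant multiple of $m^3$.

*Normality.* By (C), $M/(N\sigma)\to0$. The remainder in (6) is therefore $o_P(\sigma)$, and the summands satisfy Lindeberg's condition. Thus $(\hat\tau-\tau)/\sigma\to N(0,1)$.

*The variance estimate.* Let $\hat\varphi_i$ and $\hat G_i$ be the empirical versions of $\varphi_i$ and $G_i$. For $k\ne i$,
$$E[\{\hat G_k(x_i)-G_k(x_i)\}^2;\,x_i>0]\le M^2/N_k .$$
Also $p_i=O_P(M)$ and $(p_{\min}-m)^2=O_P(M/N)$. The sample mean of $(\hat\varphi_i-\varphi_i)^2$ is therefore $O_P(M^2/N)=o_P(V)$.

The sample variance of $\varphi_i$ differs from $\operatorname{Var}\varphi_i$ by $O_P\{M(V/N)^{1/2}\}=o_P(V)$. The triangle inequality for sample standard deviations now gives $\hat\sigma/\sigma\to1$. So far, the absence of ties was used only for the lower bound on $V$.

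*Proof of (2).* The two differences in (5) are bounded by $2M$. Their second moments are thus at most
$$2M(L_1+L_2)=O(Mm^{3/2}N^{-1/2})=o(m^3).$$
We may therefore replace $\varphi_1$ and $\varphi_2$ by $-(m-U_1)_+$ and $(m-U_2)_+$, both in (6) and in $\sigma^2$. ∎

## D. Proof of Theorem 2

It is enough to consider subsequences along which $N_i/N$ and $\theta_i$ converge.

*Part 1.* Theorem 1 gives $L_1+L_2=o(N^{-1/2})$, so $\tau/\sigma\to0$. By Lemma 1, $T_{mW}\to\chi_1^2$.

If $\delta$ has a non-zero limit, (1) shows that $\hat\tau(1)$ and $\hat\tau(p_{\max})$ have non-zero limits. Both tests then reject with probability tending to one, as claimed.

Now let $\theta_1,\theta_2\to\theta$, and put $\hat\delta=p_2-p_1$. Then
$$\hat\delta|\hat\delta|-\delta|\delta|=o_P(N^{-1/2}),\qquad (1-p_{\min})\hat\delta-(1-m)\delta=(1-\theta)(\hat\delta-\delta)+o_P(N^{-1/2}).$$
Together with (1) and (2), this gives
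$$\sqrt n\{\hat\tau(p_{\max})-\tau(M)\}\to N(0,v(\theta)),\qquad \sqrt n\{\hat\tau(1)-\tau(1)\}\to N(0,w(\theta)). \tag{7}$$
For the second limit, the score is $(\theta-U)_++\frac12(1-\theta)1\{U<\theta\}$. Its variance is
$$v(\theta)+\tfrac14\theta(1-\theta)^3+\tfrac12\theta^2(1-\theta)^2=w(\theta).$$
Substituting (1) and $\sqrt n\tau\to0$ into (7) gives the stated probabilities. The thresholds follow because $\beta(b)$ increases strictly with $|b|$.

*Part 2.* Here $\sqrt n\hat\tau=O_P(1)$ and $\sqrt n\{\hat\tau(p_{\max})-\hat\tau\}=\frac12\sqrt n\,\hat\delta|\hat\delta|=o_P(1)$. By Lemma 1, $n\hat\sigma^2$ and $v(\bar p)$ have the same positive limit. ∎

## E. Proofs of Theorems 3 and 4

Under $H(\kappa)$, Theorem 1 gives $|\tau|\le\kappa$. Theorem 3 follows from Lemma 1.

Part 1 of Theorem 4 also follows. An ordered pair with $\tau\le\kappa$ is compatible with $H(\kappa)$ by Theorem 1, and consistency holds because $\sigma\asymp N^{-1/2}$. Lemma 1 also gives power $\Phi(h-z_\alpha)+o(1)$ for $\psi_\kappa$ in part 2, and at least this power along every sequence of alternatives in part 3. It remains to bound the power of other tests.

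Given $(P_1,P_2)$ and a fixed real $\lambda$, define
$$\frac{dP_i^\lambda}{dP_i}=1+\lambda\,\frac{\varphi_i-E\varphi_i}{N_i\sigma}.$$
These densities are $1+O(N^{-1/2})$ uniformly. We mark quantities computed under the tilted laws by the superscript $\lambda$. The first term in (4) is bilinear in the two laws and $\nabla q$ is Lipschitz, so
$$\tau^\lambda=\tau+\lambda\sigma+O(N^{-1}),\qquad \sup_t|G_i^\lambda(t)-G_i(t)|=O(N^{-1/2}),\qquad \sigma^\lambda/\sigma\to1. \tag{8}$$

Let $Z$ be the sum in (6) divided by $\sigma$. Under $\lambda=0$, we have $Z\to N(0,1)$, and expanding the logarithm shows that the log likelihood ratio of the whole sample is $\lambda Z-\lambda^2/2+o_P(1)$. By Le Cam's third lemma, $Z\to N(\lambda,1)$ under the tilted laws. The Neyman-Pearson lemma then gives the following bound for $\lambda_0<\lambda_1$. A test of asymptotic level $\alpha$ at $\lambda_0$ has limiting power at most
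$$\Phi(\lambda_1-\lambda_0-z_\alpha) \tag{9}$$
at $\lambda_1$.

*Part 2.* Tilt the given alternative by $\lambda_0<-h$. Since $G_1(x_2)\le G_2(x_2)$ almost surely on $\{x_2>0\}$, (8) and (3) give
$$L_2^{\lambda_0}\le\frac{C}{\sqrt N}\,P\{x_2>0,\ G_2(x_2)-G_1(x_2)\le C/\sqrt N\}=o(N^{-1/2}).$$
Thus $L_2^{\lambda_0}\le\kappa$ for large $N$. Also,
$$L_1^{\lambda_0}=\tau^{\lambda_0}+L_2^{\lambda_0}=\kappa+(h+\lambda_0)\sigma+o(\sigma)<\kappa$$
for large $N$. By Theorem 1, the tilted pair is compatible with $H(\kappa)$. Apply (9) with $\lambda_1=0$ and let $\lambda_0\uparrow-h$.

*Part 3.* Start from any fixed pair with $L_1=L_2=0$ and prevalences in $(c,1-c)$. By (5), $\varphi_1=-(m-U_1)_+$ and $\varphi_2=(m-U_2)_+$.

Two nonincreasing functions of a uniform variable have nonnegative covariance. For $\lambda\ge0$, it follows that $G_2^\lambda\ge G_2$ and $G_1^\lambda\le G_1$. The tilted pairs are therefore ordered, and $L_1^\lambda=\tau^\lambda$.

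Pass to a subsequence with $\kappa/\sigma\to b$, and fix $\eta>0$. By (8), for large $N$ the tilt $\lambda_0=(b-\eta)_+$ is compatible with $H(\kappa)$. The tilt $\lambda_1=b+h+\eta$ satisfies $\tau^{\lambda_1}\ge\kappa+h\sigma^{\lambda_1}$. By (9), the limiting power at $\lambda_1$ is at most $\Phi(h+2\eta-z_\alpha)$. Let $\eta\downarrow0$. ∎

## F. Proof of Theorem 5

The difficulty is that the labels depend on the data. Pass to a subsequence along which every $N_i/N$ converges and every ratio $\theta_j/\theta_i$ converges in $[0,\infty]$. Put two groups in the same class if their ratio tends to one. Give each class a level equal to the prevalence of one of its members, and let $t_i$ be the level of the class of group $i$.

Since $N\theta_i\to\infty$, we have $p_i/t_i\to1$ in probability. With probability tending to one, the observed ordering therefore lists the classes in decreasing order. There are finitely many such orderings. Fix one.

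For $j<i$, we have $\min(\theta_j,\theta_i)\sim t_i$. In addition,
$$\operatorname{Var}\{Z_j(t)-Z_j(t')\}\le(t-t')^2(t\vee t')/N_j .$$
Theorem 1 and (2) now give
$$Y_i=\tilde Y_i+o_P\{(t_i^3/N)^{1/2}\},\qquad \tilde Y_i=Z_i(t_i)-\sum_{j<i}\frac{N_j}{N_{<i}}Z_j(t_i).$$
The variance of $\tilde Y_i$ is $v(t_i)N_{\le i}/(N_iN_{<i})$. For $i<k$, let $\gamma=\operatorname{Cov}\{(t_i-U)_+,(t_k-U)_+\}$. Then
$$\operatorname{Cov}(\tilde Y_i,\tilde Y_k)=-\frac{\gamma}{N_{<k}}\Big(1-\sum_{j<i}\frac{N_j}{N_{<i}}\Big)=0,$$
even when the levels differ. The standardized summands of $\tilde Y_i$ are bounded by $C(Nt_i)^{-1/2}\to0$. The multivariate Lindeberg theorem gives
$$\tilde T=\sum_{i=2}^K\frac{N_iN_{<i}}{N_{\le i}}\frac{\tilde Y_i^2}{v(t_i)}\to\chi^2_{K-1}.$$

We next show that $\tilde T$ does not depend on the ordering that was fixed. Let
$$SS_k(t)=\min_z\sum_{j\le k}N_j\{Z_j(t)-z\}^2,\qquad SS_0(t)=0 .$$
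By the updating formula for a sum of squares, a class with level $t$ in positions $k+1,\dots,l$ contributes $\{SS_l(t)-SS_k(t)\}/v(t)$ to $\tilde T$. This is unchanged by permutations within classes. Hence $T_{mKW}=\tilde T+o_P(1)$ for the observed ordering as well.

For the last assertion, let all readings have a common law with prevalence $\theta$. There is one class, so $T_{mKW}=SS_K(\theta)/v(\theta)+o_P(1)$. Let $p_{\max}$ be the largest of the $K$ sample prevalences. Up to a common sign, the centered truncated rank sums of Wang, Chen and Li are
$$s_j=N_j\sum_{k\ne j}N_k\hat\tau_{jk}(p_{\max})+O(N)=N_j\sum_kN_k\{Z_k(\theta)-Z_j(\theta)\}+o_P(N^{3/2}).$$
Here we used (2) and $\hat\tau_{jk}(p_{\max})-\hat\tau_{jk}=O_P(N^{-1})$. In the original labeling, their contrasts satisfy
$$\sum_{j<i}(N_is_j-N_js_i)=NN_iN_{<i}\tilde Y_i+o_P(N^{5/2}),$$
with leading variance $N^2N_iN_{<i}N_{\le i}\,v(\theta)$. Thus $T_{tKW}=SS_K(\theta)/v(\theta)+o_P(1)$ too. Contiguity preserves convergence in probability. ∎

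## G. Proof of Theorem 6

Let $J(t)=P(0<A\le t)$. Then $J(t)\sim c_0t^a$ as $t\downarrow0$, for some $c_0>0$. Since $b\ge2$, the derivative $J'$ is locally absolutely continuous on $(0,\infty)$, and
$$J(t)\le Ct^a,\qquad |J'(t)|\le Ct^{a-1},\qquad |J''(t)|\le Ct^{a-2}\ \text{ a.e.}$$
Let $\Gamma_j$ be a gamma variable with shape $j$ and scale one, independent of $A$. For integers $j\ge1$,
$$P(d_ix_i\ge j)=\pi-EJ(\Gamma_j/d_i). \tag{10}$$
Taking $j=1$ and using dominated convergence gives
$$\delta\sim c_0\,\Gamma(1+a)(1-\rho^{-a})\,d^{-a}. \tag{11}$$

*A bound for $\tau$.* For all $s\ge0$ and $t>0$,
$$|J(s)-J(t)-J'(t)(s-t)|\le Ct^{a-2}(s-t)^2 .$$
For $s\ge t/2$ this is Taylor's theorem. For $s<t/2$ the left side is at most $Ct^a$, which gives the same bound.

Let $t\ge1/d$. The value $G_i(t)$ is the average of (10) at $j=\lceil d_it\rceil$ and $j=\lfloor d_it\rfloor+1$. In both cases,
$$|E(\Gamma_j/d_i)-t|\le1/d_i,\qquad E(\Gamma_j/d_i-t)^2\le3t/d_i .$$
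It follows that
$$|G_i(t)-\pi+J(t)|\le Ct^{a-1}/d .$$

Since $\theta_1<\theta_2$ and $E[G_1(x_1);x_1>0]=\theta_1^2/2$, identity (4) gives $\tau=E[G_2(x_1)-G_1(x_1);\,x_1>0]$. For $k\ge1$,
$$P(dx_1=k)\le Cd^{-a}\,\Gamma(k+a)/k!\le Cd^{-a}k^{a-1}.$$
Treating $k\le d$ and $k>d$ separately, we find
$$|\tau|\le\frac Cd\,E[x_1^{a-1};\,x_1>0]\le Cd^{-2a}\sum_{k\le d}k^{2a-2}+\frac Cd\le Cr(d),$$
where $r(d)$ is $d^{-2a}$, $d^{-1}\log d$ or $d^{-1}$ according as $a<1/2$, $a=1/2$ or $a>1/2$. In each case $\delta^2=O(r(d))$ and $r(d)=o(d^{-a})$. By (1) and (11),
$$\tau(1)\asymp d^{-a},\qquad |\tau|+|\tau(M)|=O(r(d)). \tag{12}$$

*Limit distributions.* As $d\to\infty$, we have $x_i\to A_i$ and $1\{x_i>0\}\to1\{A_i>0\}$ in probability. Also $G_i\to\pi-J$ locally uniformly on $(0,\infty)$. By bounded convergence, $\varphi_1(x_1)\to-J(A_1)$ and $\varphi_2(x_2)\to J(A_2)$ in mean square.

The pair $(J(A_i),1\{A_i>0\})$ has the same law as $((\pi-U)_+,1\{U<\pi\})$. Hence $V\to2v(\pi)>0$, and the linearization, normality and variance steps of Section C apply despite the ties. The calculation in Section D then gives (7) with $\theta=\pi$.

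Each of the three tests therefore has asymptotic level $\alpha$ if and only if $\sqrt N$ times its population effect tends to zero. The stated conditions now follow from (12). For $a<1/2$, validity of both truncated tests forces $\sqrt N\{\tau(M)-\tau\}=\sqrt N\delta^2/2\to0$. By (11), this means $d\gg N^{1/(4a)}$. ∎
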